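# OPTIMIZING WITHOUT THE CHART: THE COST OF HIDDEN QUADRATIC AND CONVEX VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An objective on $\mathbb R^d$ is often easy to minimize once $k$ coordinates are fixed. Guarantees for variable projection and conjugate-curve search assume that this splitting, or chart, is supplied. We bound the cost of global minimization from exact function values when the chart is an unknown linear subspace.

Suppose first that a $C^4$ objective is quadratic along the subspace. Given bounds on its derivatives, its minimizers, and its reduced curvature, a randomized algorithm uses $O_k(d^2\epsilon^{-k/2})$ evaluations, plus an additive term polynomial in $d$ and polylogarithmic in the stiffness and $1/\epsilon$. The exponent $k/2$ is the one obtained with a supplied chart. For fixed $k$, the arithmetic cost is polynomial in $d$, $1/\epsilon$, and the bounds.

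Suppose instead that the objective is only convex along the subspace, with a Lipschitz gradient and a minimizer in the unit ball. For fixed $d>2k$, the complexity lies between $\epsilon^{-(d+k-2)/4}$ and $\epsilon^{-(d+2k-1)/4}$, up to constants and logarithms. Hidden convexity therefore halves the exponent $d/2$ of grid search, up to $O(k)$. It does not remove the curse of dimensionality: constant accuracy needs $2^{\Omega(d)}$ evaluations, even for $k=1$ and well-conditioned conditional problems.

## 1 INTRODUCTION

The difficulty of a nonconvex problem is often carried by a few of its variables. In separable least squares, fixing the nonlinear parameters leaves a linear regression (Golub & Pereyra, 1973). In a curved valley, fixing the position along the floor leaves a bowl. A method that knows which variables to fix can eliminate the others and search in $k$ dimensions. A black box does not label its variables, and a rotation mixes them. We ask how much of the benefit survives when the splitting exists but is hidden.

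**The cost that has not been charged.** Anonymous (2026) search along curves of conditional minimizers and charge for learning them. In a supplied chart with one baseline coordinate, their Theorem 5 costs $O(\epsilon^{-1/2})$ evaluations plus response acquisition. Their Appendix A.8 notes that chart discovery lies outside these bounds. Their black-box method draws charts from its history and guarantees only stationarity.

Estimating the chart first is not an option in general. Every subspace is a valid chart for a convex quadratic, and a narrow well added to that quadratic can invalidate all charts but one. The only evidence for the right chart may then be the well that the chart was meant to find. Trying all charts takes exponentially many attempts in $d$. Our algorithms minimize the objective without identifying its chart.

**Contributions.** The cost of a hidden chart depends on the type of the conditional problems (Table 1).

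- *A hidden quadratic chart has an additive price.* One procedure competes with all quadratic charts at once. Its overhead is polynomial in $d$, polylogarithmic in the stiffness, and independent of the number of slices searched (Theorem 1). This gives global variable projection with unknown variables (Corollary 2).
- *A hidden convex chart has an exponential price.* The lower bound holds for randomized methods with derivative information, and for strongly convex slices (Theorem 3). No chart policy, however it learns, can avoid it.
- *Hidden convexity still halves the exponent.* For $d>2k$, a deterministic method matches the exponent of the lower bound to within $(k+1)/4$ (Theorem 4).

Table 1: Evaluations for an $\epsilon$-optimal point, up to logarithms, under the assumptions of Section 5. Constants in the first three rows depend on $d$.

| Structure | Evaluations | Source |
|---|---|---|
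| None | $\epsilon^{-d/2}$ | classical |
| Supplied convex chart | $\epsilon^{-k/2}$ | classical |
| Hidden convex chart, $d>2k$ | between $\epsilon^{-(d+k-2)/4}$ and $\epsilon^{-(d+2k-1)/4}$ | Theorems 3 and 4 |
| Hidden quadratic chart | $O_k(d^2\epsilon^{-k/2}+d^6)$ | Corollary 2 |

## 2 RELATED WORK

**Elimination with a known splitting.** Variable projection (Golub & Pereyra, 1973), generalized Benders decomposition (Geoffrion, 1972), and low-rank nonconvex optimization (Konno et al., 1997) obtain the splitting from a formula for the objective. For indefinite quadratics, an eigendecomposition supplies it (Vavasis, 1992). The first row of Table 1 is classical (Nemirovski & Yudin, 1983). The second combines a $k$-dimensional grid with convex minimization from values (Protasov, 1996). Kerger (2026) shows that the latter needs nearly quadratically many evaluations in the dimension for deterministic methods on nonsmooth convex functions.

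**Hidden subspaces.** The closest work assumes that the objective is *constant* along an unknown subspace. Random embeddings then preserve the minimum (Wang et al., 2016; Cartis et al., 2023), and gradients reveal the subspace (Fornasier et al., 2012; Djolonga et al., 2013). Our objectives depend on all $d$ variables, and their conditional minimizers move nonlinearly, so neither property holds. We know of no earlier evaluation bounds for global minimization with a hidden quadratic or convex chart.

**Tools.** Theorem 1 uses optimism and a count of independent failures, as in the eluder dimension of Russo & Van Roy (2013). Trusting a structural hypothesis until it yields a useful contradiction follows Carmon et al. (2017). The halved exponent comes from spherical caps, as in the approximation of convex bodies (Dudley, 1974). Lemma A.3 is a version of the Macbeath-region counts of Arya et al. (2017), which we prove with the universal barrier of Nesterov & Nemirovskii (1994).

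## 3 HIDDEN CHARTS

**Charts and slices.** We minimize $F:\mathbb R^d\to\mathbb R$ from exact values, which may be requested anywhere. Write $F^*=\min F$, and call $x$ *$\epsilon$-optimal* if $F(x)\le F^*+\epsilon$. A *chart of codimension $k$*, with $1\le k<d$, is a subspace $V$ of dimension $m=d-k$. It splits a point as $x=(t,s)\in V^\perp\times V$, with baseline $t$ and navigator $s$. Its *slices* are the translates of $V$, and its *reduced function* is
$$b(t)=\inf_s F(t,s).$$
The chart is *quadratic* if $F$ is a polynomial of degree at most two on every slice. It is *convex* if $F$ is convex on every slice. Algorithms may know $k$, but they do not know $V$.

**Examples.** Separable least squares, $\|A(t)s-y(t)\|^2$, has a quadratic chart. So does every curved valley
$$F(t,s)=b(t)+\tfrac12\,(s-p(t))^\top Q(t)\,(s-p(t)),\qquad Q(t)\succ0. \tag{1}$$
The smooth functions $b,p,Q$ are unknown, and $b$ may have many local minima.

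**Notation.** $B$ is the closed unit ball, and tensor norms are operator norms unless marked $\mathrm F$ for Frobenius. For an ellipsoid $E$, $r(E)$ is its longest semi-axis and $\lambda E$ is its dilation about its center.

## 4 INSTANCES: TESTING MODELS AND LEARNING LEVEL SETS

**Testing optimistic models (quadratic charts).** The second-order Taylor model at an anchor is exact on the slice through that anchor, whichever quadratic chart is the true one. Algorithm 1 tries the most promising prediction that has not been excluded. A false prediction yields a third derivative that is large along the attempted step. That tensor vanishes on every quadratic chart, so it gives a constraint valid at all anchors.

---
**Algorithm 1** Variable projection without a chart.

**Require:** Anchors $z_1,\dots,z_n\in RB$, derivative bound $K$, accuracy $\epsilon$. Put $N=\binom{d+2}{3}$ and $\eta=\epsilon/(32N)$.

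1. At each anchor, compute a quadratic $T_i(v)$ within $\epsilon/8$ on $RB$ of the second-order Taylor model of $F(z_i+v)$. Set $\mathcal Z=RB$.
2. [proposal] Choose $i$ and $v\in\mathcal Z$ minimizing $T_i(v)$.
3. [test] If $F(z_i+v)\le T_i(v)+\epsilon/2$, **return** $z_i+v$.
4. [witness] By bisection, find $y\in[z_i,z_i+v]$ with $\nabla^3F(y)[v,v,v]\ge\epsilon/4$.
5. [cut] Compute a symmetric tensor $P$ with $\|P-\nabla^3F(y)\|\le\eta R^{-3}$. Intersect $\mathcal Z$ with $\{u:|P[u,u,u]|\le2\eta\}$ and go to line 2.
---

**Learning level sets (convex charts).** A convex function is not determined by its behavior near an anchor, so the second method works down through the sublevel sets. It covers the current set by ellipsoids on which $F$ is known to be small. Convexity then makes $F$ vary slowly along the unknown slices, so few values are needed to learn $F$ more accurately on each ellipsoid. The hidden chart guarantees that a cheap cover exists, and the method can recognize such a cover from the values it already has. Appendix A.8 gives the procedure.

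## 5 GUARANTEES AND THEIR SCOPE

All statements concern exact real arithmetic. Proofs are in Appendix A.

**Theorem 1 (Searching all quadratic charts at once).** *Let $K,R\ge1$ and $0<\epsilon\le1$, and put $\Lambda=\log(2dKR/\epsilon)$. Suppose $F\in C^4$ and $\|\nabla^jF\|\le K$ on $3RB$ for $1\le j\le4$. With $\eta$ as in Algorithm 1, define*
$$Z=\{v\in RB:\ |\nabla^3F(y)[v,v,v]|\le\eta\ \text{ for all }y\in2RB\}.$$

*(a) Algorithm 1 returns a point $x$ with*
$$F(x)\le\min_{i}\min_{v\in Z}F(z_i+v)+\epsilon \tag{2}$$
*after at most $\binom{d+2}{2}n+O\big(d^3\Lambda(d^3+\Lambda)\big)$ evaluations.*

*(b) Suppose $F$ has a quadratic chart $V$ of known codimension $k$. A variant attains (2) with $V\cap RB$ in place of $Z$, within the same evaluation bound. It uses $n(2dKR/\epsilon)^{C_k}$ arithmetic operations, where $C_k$ depends only on $k$.*

The set $Z$ contains $V\cap RB$ for every quadratic chart $V$, and it also admits slightly nonquadratic slices. Part (a) does not use $k$. Each anchor costs $O(d^2)$ evaluations, as fitting a quadratic on a supplied slice would. The remaining term is paid once for the whole search.

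**Corollary 2 (Global variable projection with unknown variables).** *Under the assumptions of Theorem 1(b), let $R\ge2+\sqrt{2d}$, and suppose $F$ has a global minimizer $(t^*,s^*)$ with $\|t^*\|\le1$. Suppose that, whenever $\|t-t^*\|\le1$, the value $b(t)$ is attained at some $\|s\|\le R-\sqrt{2d}$ and*
$$b(t)\le F^*+\tfrac12M_b\|t-t^*\|^2.$$
*Given $k,K,R,M_b$ and $0<\delta\le1/2$, a randomized algorithm finds an $\epsilon$-optimal point with probability at least $1-\delta$ using*
$$O_k\Big(d^2\big(1+(M_b/\epsilon)^{k/2}\big)\log\tfrac1\delta\Big)+O\big(d^3\Lambda(d^3+\Lambda)\big) \tag{3}$$
*evaluations. For fixed $k$, its arithmetic cost is polynomial in $d,K,R,M_b,1/\epsilon$, and $\log(1/\delta)$.*

For the valleys (1), the stiffness of $Q$ and the derivatives of $p$ enter (3) only through $\Lambda$. With one baseline coordinate, the leading factor is $\sqrt{M_b/\epsilon}$. This is the path-search term that Anonymous (2026, Theorem 5) obtain with a supplied chart. Their theorem also allows nonquadratic conditional profiles. We now show that the dependence on $d$ changes completely when the slices of a hidden chart may be arbitrary convex functions.

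**Convex slices.** Let $\mathcal C(d,k)$ consist of the functions on $\mathbb R^d$ that have a 1-Lipschitz gradient, a global minimizer in $B$, and a convex chart of codimension $k$.

**Theorem 3 (No policy discovers convex charts cheaply).** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $1\le k<d$ and $0<\epsilon\le\epsilon_0$. Suppose a randomized algorithm makes at most $n$ queries and finds an $\epsilon$-optimal point of every $F\in\mathcal C(d,k)$ with probability at least $1/2$. Then*
$$n+1\ \ge\ \max\big\{2^{d-1},\ c_d\,\epsilon^{-(d+k-2)/4}\big\},$$
*where $c_d>0$ depends only on $d$. This remains true if the slices are $4\epsilon$-strongly convex and each query also returns all derivatives that exist at the query point.*

At $\epsilon=\epsilon_0$, the condition number of the slices is an absolute constant. For $k=1$, a supplied chart then makes the problem solvable with polynomially many evaluations in $d$, so the separation is exponential.

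**Theorem 4 (Hidden convexity halves the exponent).** *Let $d>2k$ and $0<\epsilon\le1$. A deterministic algorithm finds an $\epsilon$-optimal point of every $F\in\mathcal C(d,k)$ using*
$$O_d\big(\epsilon^{-(d+2k-1)/4}\log^3(2/\epsilon)\big)$$
*function values.*

For one baseline coordinate and $d\ge3$, the optimal exponent thus lies between $(d-1)/4$ and $(d+1)/4$. It is $1/2$ with the chart and $d/2$ without the structure.

## 6 LIMITATIONS AND CONCLUSION

Under the stated bounds, eliminating quadratic variables does not require knowing which variables they are. For general convex variables, that knowledge is worth an exponential factor. Global guarantees polynomial in $d$ for learned charts must therefore assume more than smooth, well-conditioned conditional problems.

We have not determined the exact exponent for convex charts: Theorems 3 and 4 differ by $(k+1)/4$. Theorem 4 counts evaluations only, and we give no efficient way to select its covers. The arithmetic cost in Theorem 1(b) is polynomial rather than logarithmic in $K$, and our $C_k$ grows exponentially with $k$. Both methods take finite differences of exact values, and Corollary 2 queries points of norm about $\sqrt d$. We do not treat noise, constraints, or nonlinear charts, and we report no experiments.

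## A PROOFS

### A.1 THREE ELEMENTARY TOOLS

**Lemma A.1 (A thin slab halves the volume).** *Let $\mathcal D\subset\mathbb R^N$ be an origin-symmetric convex body, $\ell$ a linear functional, and $\sigma>0$. If $\ell(X)\ge2N\sigma$ for some $X\in\mathcal D$, then $\mathcal D\cap\{|\ell|\le\sigma\}$ has at most half the volume of $\mathcal D$.*

*Proof.* Rescale $\ell$ and $\sigma$ so that $\|\ell\|=1$, and let $A$ be the $(N-1)$-volume of $\mathcal D\cap\ker\ell$. The central section is the largest of the parallel sections, by Brunn's theorem. Hence the slab has volume at most $2\sigma A$. The double cone over the central section with apexes $\pm X$ lies in $\mathcal D$ and has volume $2\ell(X)A/N\ge4\sigma A$. □

**Lemma A.2 (Locating a large derivative).** *Let $0<\tau\le1$, let $g'$ be $M$-Lipschitz on $[0,\tau]$, and suppose $g(\tau)-g(0)\ge\theta>0$. For any $\gamma>0$, one finds $\tau'\in(0,\tau]$ with $g'(\tau')\ge\theta-\gamma$ from $O(1+\log_+(M/\gamma))$ sufficiently accurate values of $g$.*

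*Proof.* The secant slope on $[0,\tau]$ is at least $\theta$, and the slope on an interval is the mean of the slopes on its halves. Keep the half with the larger computed slope until the length is at most $\gamma/(2M)$. Choose the accuracy so that all comparisons together lose at most $\gamma/2$. By the mean value theorem, $g'\ge\theta-\gamma$ on the final interval. □

**Finite differences.** Interpolate $F$ by a polynomial of degree $j\le3$ at the $\binom{d+j}{j}$ points $z+\rho\alpha$, where $\alpha\in\mathbb N_0^d$ and $|\alpha|\le j$. Suppose $\nabla^jF$ is $K$-Lipschitz near $z$. By Taylor's theorem, the derivatives of the interpolant at $z$ up to order $j$ have error at most $\mathrm{poly}(d)K\rho$ for small $\rho$. Any prescribed accuracy therefore costs the same number of exact values. Derivatives along one line cost $O(1)$ values.

### A.2 PROOF OF THEOREM 1(a)

*The witness can be found.* Suppose the test fails. Let $e(\tau)$ be $F(z_i+\tau v)$ minus its second-order Taylor polynomial at $\tau=0$. Then
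$$e(0)=e'(0)=e''(0)=0,\qquad e(1)>3\epsilon/8.$$
The derivatives of $e$ of orders two to four are bounded by $KR^4$ on $[0,1]$. Apply Lemma A.2 to $e$, then to $e'$, then to $e''$, with $\gamma=\epsilon/24$. Each application uses the interval ending at the point found by the previous one. We obtain $\tau$ with
$$\nabla^3F(z_i+\tau v)[v,v,v]=e'''(\tau)\ge3\epsilon/8-3\gamma=\epsilon/4.$$
This takes $O(\Lambda)$ evaluations. Line 5 takes $\binom{d+3}{3}$, and line 1 takes $\binom{d+2}{2}n$.

*The output is correct.* For $u\in Z$, every stored tensor satisfies $|P[u,u,u]|\le2\eta$. Thus $Z\subseteq\mathcal Z$ throughout. Taylor's theorem also gives $T_j(u)\le F(z_j+u)+\eta+\epsilon/8$ for each $j$. On return,
$$F(z_i+v)\le T_i(v)+\tfrac\epsilon2\le T_j(u)+\tfrac\epsilon2\le F(z_j+u)+\tfrac{3\epsilon}4. \tag{A.1}$$

*There are few failures.* In the $N$-dimensional space of symmetric third-order tensors, consider
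$$\mathcal D=\{X:\ \|X\|_{\mathrm F}\le R^3,\ \ |\langle P,X\rangle|\le2\eta\text{ for all stored }P\}.$$
Since $v\in\mathcal Z$, the tensor $v^{\otimes3}$ lies in $\mathcal D$ before the cut. The new tensor satisfies
$$\langle P,v^{\otimes3}\rangle\ge\epsilon/4-\eta\ge\epsilon/8=2N\cdot2\eta.$$
By Lemma A.1, each cut at least halves the volume of $\mathcal D$.

All stored tensors have $\|P\|_{\mathrm F}\le2Kd^{3/2}$, so $\mathcal D$ always contains the ball of radius $\eta/(Kd^{3/2})$. The number of cuts is therefore at most
$$N\log_2(Kd^{3/2}R^3/\eta)=O(d^3\Lambda).$$
Each costs $O(d^3+\Lambda)$ evaluations. □

### A.3 PROOF OF THEOREM 1(b)

The count of failures uses only $v\in\mathcal Z$, and (A.1) has slack $\epsilon/4$. It therefore suffices to implement line 2 so that
$$v\in\mathcal Z,\qquad T_i(v)\le\min_j\min_{u\in V\cap RB}T_j(u)+\epsilon/4. \tag{A.2}$$
We list subspaces on which the stored tensors are small, one of which nearly contains $V$. This uses no evaluations.

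Put $\Gamma=2dKR/\epsilon$, and write $a\lesssim a'$ if $a\le\Gamma^Ca'$ for an absolute constant $C$. Let $\zeta_0=\Gamma^{-C'5^k}$, where $C'$ is a sufficiently large absolute constant. Compute the tensors in line 5 to accuracy $\zeta_0$. Every $\nabla^3F(y)$ vanishes on $V\times V\times V$, so $\|P|_V\|\le\zeta_0$ for every stored $P$.

*The tree.* Each node is a subspace $U$ with an orthonormal basis $(e_l)$, and the root is $\mathbb R^d$. Accept $U$ if all entries of all stored tensors in this basis have modulus at most $2\eta/(d^{3/2}R^3)$. An accepted node is a leaf and satisfies $U\cap RB\subseteq\mathcal Z$.

Otherwise fix a stored $P$ with a larger entry. If $U$ has codimension less than $k$, its children are the kernels of the nonzero functionals
$$P[w,w',\cdot\,]\quad\text{on }U.$$
Here $w,w'$ range over vectors of $U$ with at most $k+1$ nonzero coordinates, all in $\zeta_0\mathbb Z\cap[-1,1]$. The tree has depth at most $k$ and degree at most $(3d/\zeta_0)^{2k+2}$.

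Call $U$ *$\zeta$-good* if $\operatorname{dist}(u,U)\le\zeta\|u\|$ for all $u\in V$.

*Claim.* Let $\zeta_0\le\zeta\le\Gamma^{-C'}$. A $\zeta$-good node is accepted or has a $\zeta^{1/5}$-good child.

Let $V'$ be the orthogonal projection of $V$ onto $U$. It has dimension $d-k$, and $\|P|_{V'}\|\lesssim\zeta$ for every stored $P$. If $U$ has codimension $k$, then $U=V'$ and the node is accepted. Assume it is not accepted, and let $P$ be the tensor fixed there.

Write $V'$ as the kernel in $U$ of a full-rank matrix with $k'\le k$ rows. Choose a set $I$ of $k'$ columns with largest absolute determinant. By Cramer's rule, $V'$ has a basis
$$e_l+\sum_{j\in I}c_{lj}e_j\quad(l\notin I),\qquad |c_{lj}|\le1.$$
Call these vectors *inner*, and complete them to a basis of $U$ with the $e_j$, $j\in I$. The change of basis and its inverse have norm $\lesssim1$.

Let $\mu_j$ be the largest value of $|P[w,w',w'']|$ over triples of these basis vectors with at least $j$ inner members. Then $\mu_0\gtrsim1$, since $U$ was not accepted, and $\mu_3\lesssim\zeta$. With $\lambda=\zeta^{1/4}$, the choice of $C'$ gives $\mu_3\le\lambda^3\mu_0$. Hence there is a first $j\in\{0,1,2\}$ with $\mu_{j+1}\le\lambda\mu_j$, and it satisfies $\mu_j\ge\lambda^2\mu_0$.

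Take a triple attaining $\mu_j$, ordered so that $w,w'$ include at least $j$ inner members. The functional $\varphi=P[w,w',\cdot\,]$ has modulus at most $\mu_{j+1}$ on every inner vector. Therefore
$$\|\varphi\|\gtrsim\mu_j,\qquad \|\varphi|_{V'}\|\lesssim\lambda\mu_j.$$
Rounding $w,w'$ to the grid changes $\varphi$ by $\lesssim\zeta_0\le\lambda^4\lesssim\lambda\mu_j$. Both estimates thus hold for the rounded functional $\tilde\varphi$. For a unit vector $u\in V$ with projection $u'\in V'$,
$$\operatorname{dist}(u,\ker\tilde\varphi)\le\zeta+|\tilde\varphi(u')|/\|\tilde\varphi\|\lesssim\zeta^{1/4}.$$
This distance is at most $\zeta^{1/5}$ when $C'$ is large, which proves the claim.

The root is $\zeta_0$-good, so some accepted node is $\Gamma^{-C'}$-good. Projection onto that node maps $V\cap RB$ into $RB$ and changes each $T_j$ there by at most $\epsilon/8$.

For every accepted $U$ and every $j$, minimize $T_j$ over $U\cap RB$ to accuracy $\epsilon/8$. This is a ball-constrained quadratic problem, solvable in polynomial time (Ye, 1992). The best result satisfies (A.2). The tree has size $\Gamma^{O_k(1)}$ and is built $O(d^3\Lambda)$ times, which gives the operation count. □

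### A.4 PROOF OF COROLLARY 2

Put $w=\min\{1,\sqrt{\epsilon/M_b}\}$, and draw $z=(t,s)$ from the standard Gaussian on $\mathbb R^d$. Its two components are independent standard Gaussians, whatever $V$ is. The density of $t$ is at least $(2\pi)^{-k/2}e^{-2}$ on the ball $\|t-t^*\|\le w$. Markov's inequality gives $\|s\|\le\sqrt{2d}$ with probability at least $1/2$. Both events therefore hold with probability at least $c_kw^k$, where $c_k>0$ depends only on $k$.

For such a draw, $z\in RB$. Its slice has a minimizer $z+v$ with $v\in V\cap RB$ and value at most $F^*+\epsilon/2$. Make $\lceil c_k^{-1}w^{-k}\log(1/\delta)\rceil$ draws, and use the origin and the draws in $RB$ as anchors. With probability at least $1-\delta$, one anchor is of this kind. Apply Theorem 1(b) with accuracy $\epsilon/2$. □

### A.5 PROOF OF THEOREM 3

We hide a well at the rim of a flat-bottomed convex bowl, with slices tangent to the rim.

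*Construction.* Define
$$\phi_1(r)=r_+^2,\qquad \phi_0(r)=\begin{cases}\frac12+2(r-\frac12)_+^2,&r\le1,\\ r^2,&r\ge1.\end{cases}$$
Both are convex and nondecreasing, with Lipschitz derivatives. They are constant on $r\le0$ and agree on $r\ge1$.

Let $0<h\le1/64$ and $\rho(x)=(\|x\|-\frac12)/h$. For a chart $V$ and a unit vector $u\in V^\perp$, put $\chi(t)=(1-\|t-u/2\|^2/h^2)_+^2$ and
$$F_0(x)=ch^2\big[\phi_0(\rho(x))+\tfrac12\|x\|^2\big],$$
$$F(x)=ch^2\big[(1-\chi(t))\,\phi_0(\rho(x))+\chi(t)\,\phi_1(\rho(x))+\tfrac12\|x\|^2\big].$$
On each slice $\chi$ is a constant in $[0,1]$, so $F$ is $ch^2$-strongly convex there.

The functions $\chi$ and $(\phi_0-\phi_1)\circ\rho$ are $C^{1,1}$ and bounded, with gradients $O(1/h)$ and Hessians $O(1/h^2)$ almost everywhere. The Hessian of $h^2\phi_0\circ\rho$ is $O(1)$. These constants are absolute, so an absolute $c>0$ makes $\nabla F$ 1-Lipschitz. Choose $h$ by $\epsilon=ch^2/4$, and let $\epsilon_0$ correspond to $h=1/64$.

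The functions $F$ and $F_0$ agree outside the closed set
$$W=\{x:\ \|t-u/2\|\le h,\ \ \|x\|\le\tfrac12+h\}\subset B.$$
We have $F(u/2)=ch^2/8$, whereas $F\ge ch^2/2$ outside $W$. Hence $F\in\mathcal C(d,k)$, and every $\epsilon$-optimal point lies in $W$.

*The well is rarely hit.* For $x\in W$ we have $\|x\|\ge\|t\|\ge\frac12-h$, and so
$$\|s\|^2\le(\tfrac12+h)^2-(\tfrac12-h)^2=2h.$$
The unit vector $x/\|x\|$ thus has a positive component along $u$. Its component orthogonal to $u$ has norm at most $4\sqrt h\le1/2$, and its component in the $(k-1)$-dimensional space $V^\perp\cap u^\perp$ has norm at most $3h$.

Apply a uniformly random orthogonal map to $(V,u)$, and let $p=\sup_x\Pr[x\in W]$. Projection onto $u^\perp$ distorts area on this part of the sphere by a bounded factor, so
$$p\le C_d\,h^{k-1+m/2}=C_d\,h^{(d+k-2)/2}.$$
A cap of angular radius $\vartheta\le\pi/2$ has normalized area at most $\frac12\sin^{d-1}\vartheta$, so also $p\le2^{-d}$.

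*Conclusion.* Fix the algorithm's random bits and run it on $F_0$. Its queries and output do not depend on $(V,u)$. If all these points avoid $W$, the run on $F$ is identical and fails. The average success probability is therefore at most $(n+1)p$, so $n+1\ge1/(2p)$. □

### A.6 COVERING A CONVEX SLICE

In the rest of the appendix, constants may depend on $d$.

**Lemma A.3 (Ellipsoids by depth).** *There is $c_0\in(0,1]$, depending only on $m$, with the following property. Let $C$ be a compact convex subset of the unit ball of $\mathbb R^m$, and let $0<h\le1$. Then $C$ is covered by families $\mathcal E_\delta$ of ellipsoids, indexed by $\delta=2^jh\le2$ with $j\ge0$, such that:*

- *$|\mathcal E_\delta|=O(\delta^{-(m-1)/2})$;*
- *every $E\in\mathcal E_\delta$ has semi-axes in $[c_0h,\sqrt\delta]$ and satisfies $5E\subset C+hB$.*

*Proof.* Assume $C$ is nonempty, and let $\Omega$ be the interior of $C+hB$. It has a self-concordant barrier $\Psi$ with parameter $\nu=O(m)$ (Nesterov & Nemirovskii, 1994, Theorem 2.5.1). Fix $\delta$, and put
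$$\Phi(x)=\Psi(x)+\|x\|^2/(2\delta),\qquad \|v\|_x^2=v^\top\nabla^2\Phi(x)\,v.$$
The function $\Phi$ is self-concordant. We use two standard facts (Nesterov, 2004, Sections 4.1–4.2).

1. If $\varrho=\|y-x\|_x<1$, then $y\in\Omega$ and $(1-\varrho)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-\varrho)$.
2. For $x,y\in\Omega$ we have $\nabla\Psi(x)^\top(y-x)\le\nu$. If $x\pm v\in\Omega$, then $v^\top\nabla^2\Psi(x)v\le(\nu+2\sqrt\nu)^2$.

Let $\Delta(x)=\operatorname{dist}(x,\partial\Omega)$. It is concave on $\Omega$ and lies in $[h,2]$ on $C$. Fact 2 gives $\|\nabla\Psi\|=O(1/\Delta)$ and $\|\nabla^2\Psi\|=O(1/\Delta^2)$.

In $C_\delta=\{x\in C:\delta\le\Delta(x)<2\delta\}$, choose a maximal set of points $x_i$ whose ellipsoids $B_i=\{y:\|y-x_i\|_{x_i}\le1/20\}$ are disjoint. The corresponding ellipsoid of any $x\in C_\delta$ meets some $B_i$. Two uses of fact 1 then give
$$\|x-x_i\|_{x_i}\le\tfrac1{20}\big(1+(\tfrac{20}{19})^2\big)<\tfrac18.$$
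Let $\mathcal E_\delta$ consist of the ellipsoids $\{y:\|y-x_i\|_{x_i}\le1/8\}$. They cover $C_\delta$, and their fivefold dilations lie in $\Omega$. The bounds on their semi-axes follow from $I/\delta\preceq\nabla^2\Phi(x_i)\preceq O(h^{-2})I$.

It remains to count them. Put $U=\bigcup_iB_i$. The interior of $20B_i$ lies in $\Omega$, so concavity gives $\delta/2\le\Delta\le3\delta$ on $U$. The surface area of $\Omega\subset2B$ is $O(1)$, and hence $\operatorname{vol}U=O(\delta)$. Also $\|\nabla\Phi\|=O(1/\delta)$ on $U$. Since $\nabla\Phi$ is injective,
$$\int_U\det\nabla^2\Phi=\operatorname{vol}\nabla\Phi(U)=O(\delta^{-m}).$$
By fact 1, each $\int_{B_i}\sqrt{\det\nabla^2\Phi}$ is at least a positive constant. The Cauchy–Schwarz inequality now gives
$$|\mathcal E_\delta|=O\Big(\int_U\sqrt{\det\nabla^2\Phi}\Big)=O\big(\sqrt{\delta\cdot\delta^{-m}}\big).\qquad\square$$

### A.7 LEARNING THE OBJECTIVE ON ONE ELLIPSOID

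For $F\in\mathcal C(d,k)$, write $f=F-F^*$. A gradient step shows that $\|\nabla F\|^2\le2f$. In particular, $\sqrt f$ is 1-Lipschitz.

**Lemma A.4 (Only $k$ dimensions are paid for).** *Let $F\in\mathcal C(d,k)$ and $0<h\le1$. Let $E$ be an ellipsoid with semi-axes in $[c_0h,2]$, and suppose $f\le121h^2$ on $3E$. Without knowing the chart, one can deterministically construct $\widehat F$ with $|\widehat F-F|\le h^2/8$ on $E$, using*
$$O\big((r(E)/h)^k\log^2(2/h)\big)$$
*evaluations.*

*Proof.* Let $E_0$ be $E$ translated to the origin. For each subspace $U$ of codimension $k$, put
$$W_U=(U\cap E_0)+c_0hB\subseteq2E_0.$$
Let $V$ be a convex chart of $F$, and let $x\in2E$. For $v\in V\cap E_0$, convexity gives
$$\pm\nabla F(x)^\top v\le F(x\pm v)-F(x)\le121h^2.$$
Moreover $\|\nabla F(x)\|\le16h$. Hence
$$|\nabla F(x)^\top w|\le137h^2\qquad(x\in2E,\ w\in W_V). \tag{A.3}$$

*One sample for all charts.* Set $\theta=1/(64d)$ and $\sigma=\theta/400$. Among the sections of $E_0$ parallel to $U$, the central one is the largest. The projection of $E_0$ onto $U^\perp$ lies in a ball of radius $r(E)$. Therefore
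$$\operatorname{vol}W_U\ge(c_0h/r(E))^k\operatorname{vol}E.$$
For $x\in E$, the convex set $x+\sigma W_U$ lies in $2E$. By John's theorem, it contains an ellipsoid occupying a fraction $\Omega((h/r(E))^k)$ of $2E$.

Ellipsoids have VC dimension $O(d^2)$. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), some $O(\beta^{-1}\log(2/\beta))$ points meet every ellipsoid occupying a fraction $\beta$ of $2E$. We can thus fix a set $Y\subset2E$ of size $O((r(E)/h)^k\log(2/h))$ that meets $x+\sigma W_U$ for all $x\in E$ and all $U$. Evaluate $F$ on $Y$.

*Learning which displacements are short.* Maintain a list, initially empty, of gradients $g$ at points of $2E$, each computed to accuracy $h^2/64$. Put
$$Q=\{v\in E_0:\ |g^\top v|\le h^2\text{ for all listed }g\}.$$
By (A.3), $Q$ always contains $W_V/200$.

Suppose some $y,y'\in Y$ satisfy
$$y-y'\in\theta Q,\qquad F(y)-F(y')>h^2/16. \tag{A.4}$$
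Then $\|y-y'\|\le1$. Lemma A.2, with $\gamma=h^2/64$, finds a point of $[y',y]$ whose computed gradient $g$ has $g^\top(y-y')\ge h^2/32$. Add this gradient to the list.

The vector $v=(y-y')/\theta$ belonged to $Q$ and satisfies $g^\top v\ge2dh^2$. By Lemma A.1, the volume of $Q$ is at least halved. Since $(c_0h/200)B\subseteq Q\subseteq2B$, this happens $O(\log(2/h))$ times. Each occurrence costs $O(\log(2/h))$ evaluations. Continue until no pair satisfies (A.4).

*Prediction.* For $x\in E$, there is $y\in Y\cap(x+\sigma W_V)$, and $\sigma W_V\subseteq\frac\theta2Q$. The known set $Y\cap(x+\frac\theta2Q)$ is therefore nonempty. Choose any $y'$ in it, and set $\widehat F(x)=F(y')$.

By (A.3), $|F(x)-F(y)|\le137\sigma h^2\le h^2/16$. Since $\pm(y-y')\in\theta Q$ and no pair satisfies (A.4), also $|F(y)-F(y')|\le h^2/16$. □

### A.8 PROOF OF THEOREM 4

For $h=1,\frac12,\frac14,\dots$, the algorithm constructs a known function $G_h$ on $B$ with
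$$\big|G_h-\min\{f,64h^2\}\big|\le h^2. \tag{A.5}$$
Smoothness gives $0\le f\le2$ on $B$, so it starts with $G_1\equiv1$. Given $G_h$, it knows the sets
$$S'=\{x\in B:G_h(x)\le17h^2\},\qquad S=\{x\in B:G_h(x)\le29h^2\}.$$
Within $B$, (A.5) implies
$$\{f\le16h^2\}\subseteq S'\subseteq\{f\le18h^2\},\qquad \{f\le28h^2\}\subseteq S\subseteq\{f\le30h^2\}.$$
Call an ellipsoid $E$ *admissible* if its semi-axes lie in $[c_0h,2]$ and $3E\subseteq S+5hB$. This condition does not involve the chart. It implies $f\le(\sqrt{30}+5)^2h^2\le121h^2$ on $3E$, so Lemma A.4 applies to $E$.

*A cheap cover exists.* We claim that $S'$ has a cover by admissible ellipsoids with
$$\sum_E(r(E)/h)^k=O\big(h^{-k-(d-1)/2}\log(2/h)\big). \tag{A.6}$$
To prove this, use a true convex chart $V$. Take an orthogonal grid of spacing $h/\sqrt k$ through the origin of $V^\perp$. It has $O(h^{-k})$ points $t_i$ in the unit ball. Each set
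$$C_i=\{s:\ (t_i,s)\in B,\ \ f(t_i,s)\le28h^2\}$$
is compact and convex, and $\{t_i\}\times C_i\subseteq S$.

For $(t,s)\in S'$, round the coordinates of $t$ toward zero to a grid point $t_i$. This moves the point by at most $h$ and keeps it in $B$. Since $(\sqrt{18}+1)^2<28$, we have $s\in C_i$.

Cover each $C_i$ by Lemma A.3. For $E'\in\mathcal E_\delta$, with center $s_0$ and associated norm $\|\cdot\|_{E'}$, form
$$E=\{(t,s):\ \|t-t_i\|^2/h^2+\|s-s_0\|_{E'}^2\le2\}.$$
These ellipsoids cover $S'$. Their semi-axes lie in $[c_0h,\sqrt{2\delta}]\subseteq[c_0h,2]$. Every point of $3E$ has $\|t-t_i\|\le3\sqrt2\,h$ and $s\in5E'\subset C_i+hB$. It is therefore within $\sqrt{19}\,h$ of $S$, so $E$ is admissible.

The hypothesis $d>2k$ means $k\le m-1$. Each $C_i$ thus contributes
$$\sum_\delta O\big(\delta^{-(m-1)/2}(\sqrt\delta/h)^k\big)=O\big(h^{-(d-1)/2}\log(2/h)\big),$$
because the largest term has $\delta=h$. Summing over $i$ proves (A.6).

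*Refinement.* The algorithm selects any admissible cover of $S'$ whose sum in (A.6) is within a factor two of the infimum. This choice depends only on $G_h$ and costs no evaluations. Applying Lemma A.4 to each ellipsoid gives $\widehat F$ with $|\widehat F-F|\le h^2/8$ on $S'$, at a cost of
$$O\big(h^{-k-(d-1)/2}\log^3(2/h)\big)$$
evaluations.

The set $S'$ contains a global minimizer, so $\widehat F^*=\inf_{S'}\widehat F$ is within $h^2/8$ of $F^*$. Define
$$G_{h/2}=\begin{cases}\min\{\widehat F-\widehat F^*,\,16h^2\}&\text{on }S',\\ 16h^2&\text{on }B\setminus S'.\end{cases}$$
On $S'$ this is within $h^2/4$ of $\min\{f,16h^2\}$. On $B\setminus S'$ it is exact, because $f>16h^2$ there. Thus (A.5) holds with $h/2$ in place of $h$.

*Termination.* Stop at the first $h$ with $2h^2\le\epsilon$, and return any $x\in B$ with $G_h(x)\le h^2$. A global minimizer in $B$ satisfies this condition, so such a point exists. By (A.5), every such point has $f(x)\le2h^2\le\epsilon$.

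The stage costs grow geometrically, and the final $h$ has order $\sqrt\epsilon$. The total is $O_d\big(\epsilon^{-(d+2k-1)/4}\log^3(2/\epsilon)\big)$. □
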